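\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}
\newtheorem*{informal}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\SWAP}{\mathrm{SWAP}}

\title{\textbf{Prior-Free Compression of Interactive Quantum Communication
with Classical Inputs using Post-Selected Teleportation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Desruisseaux, Ducharme, Padda and Touchette showed that, given shared
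entanglement, many copies of a fixed interactive quantum protocol with classical
inputs can be simulated on every input sequence at a rate given by the quantum
information cost. We give a short proof of this theorem, including its
dependence on the joint type of the inputs, its single extra round and its
exponential error decay. The proof uses no de Finetti reduction, decoupling
theorem, Uhlmann's theorem or earlier coding theorem. The encoder and decoder
come from the polar decomposition of post-selected teleportation, and one
second-moment calculation shows that they work on each input separately. The
theorem was also phrased as an equality between information cost and amortized
communication. We show that the lower bound in this equality is false if only
the final state has to be reproduced. We prove it for simulations that reproduce
every round and whose leftover registers carry little information about the
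input.
\end{abstract}

\tableofcontents

\section{Introduction}
Quantum compression protocols are usually built for one known state. One shows
that a random unitary decouples part of that state from a reference system, and
Uhlmann's theorem then supplies the decoder. Since the decoder is tied to the
state, worst-case inputs call for a further argument, typically a reduction to a
single de Finetti state. This is how Desruisseaux, Ducharme, Padda and
Touchette~\cite{DDPT} prove that interactive quantum protocols with classical
inputs can be compressed to their information cost without a prior.

In this work we write down the encoder and decoder directly, in terms of typical
projectors. The resulting protocol succeeds on \emph{every} vector that these
projectors approximately fix. By Hoeffding's inequality, this includes the state
produced by any input sequence of roughly the expected type, so no reduction is
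needed. We discuss the method in Section~\ref{sec:intro-red} and the compression
theorem in Section~\ref{sec:intro-int}.

\subsection{State Redistribution for Unknown States}
\label{sec:intro-red}
\subsubsection{Background and Related Work}
\paragraph{State redistribution}
Alice holds systems $AC$, Bob holds $B$, and $C$ must be moved to Bob. For many
copies of a known state purified by $R$, the optimal entanglement-assisted rate
is $\frac12I(C;R|B)$ qubits~\cite{DY}. Oppenheim~\cite{Opp} and Ye, Bai and
Wang~\cite{YBW} attain it by using one random unitary to cut $C$ into three
pieces, only one of which is sent. We keep their architecture and replace its
analysis.

Universal protocols for the related task of state merging are given in
Refs.~\cite{BBJ,Datta,BL}. Natur and Pereg~\cite{NP} treat one-way transfer for
quantum inputs when the side information is produced from the input by a fixed
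isometry. Their proof uses one-shot redistribution bounds, coherent estimation
and embezzling states.

\paragraph{Removing post-selection}
Yoshida and Kitaev~\cite{YK} introduced the idea of decoding by post-selected
teleportation and then making the decoder deterministic. Utsumi and
Nakata~\cite{UN} extended it to general channels that satisfy a decoupling
condition, by moving singular values to $1$; see also Ref.~\cite{Wang}. Our use
of the polar decomposition is an instance of this idea. An approximate-eigenvector
estimate similar to ours appears in Anshu and Nguyen's treatment of port-based
teleportation~\cite{AN}.

\subsubsection{Results}
\begin{informal}[Informal version of Proposition~\ref{prop:red}]
Let $S$ and $T$ be contractions on $AC$ and $CB$ with $\Tr_CSS^\dagger\le2^aI$
and $\Tr_CTT^\dagger\le2^bI$. There is an entanglement-assisted protocol that
sends about $\max\{0,(a+b)/2\}$ qubits and moves $C$ to Bob for every pure state
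approximately fixed by $S$, $T$ and their adjoints.
\end{informal}

Teleportation would need no message if Alice could choose the outcome of her Bell
measurement. We show that, after $S$ and a random Clifford unitary, the rescaled
projection onto one outcome acts almost like a unitary, provided that not too many
qubits are teleported. Alice uses this unitary to move one piece of $C$ for free.
Bob runs the same construction backwards to obtain a second piece for free, and
the third piece is sent.

\subsection{Compression of Interactive Protocols}
\label{sec:intro-int}
\subsubsection{Background and Related Work}
The quantum information cost $QIC(\Pi,\mu)$ was introduced by
Touchette~\cite{Tou}, who compressed protocols on i.i.d.\ inputs by
redistributing each message. The prior-free cost
$QIC(\Pi)=\max_\mu QIC(\Pi,\mu)$ comes from Ref.~\cite{BGKMT}. Compression on
worst-case classical inputs is the main result, Theorem~7, of Ref.~\cite{DDPT}.
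That proof first estimates the joint type of the inputs by sampling, following
Padda and Touchette~\cite{PT}. It then combines a type-constrained de Finetti
reduction, permutation covariance, dimension and purity bounds for projected
de Finetti states, bidecoupling and Uhlmann's theorem. We retain the sampling step
and the round-by-round scheme, and need none of the tools in this list.

\subsubsection{Results}
\begin{informal}[Informal version of Theorem~\ref{thm:main}]
Let $\Pi$ be a fixed finite-dimensional $r$-round protocol with classical inputs.
There is an entanglement-assisted $(r+1)$-round simulation of $\Pi^{\otimes n}$
whose error vanishes uniformly over all inputs. It always sends at most
$n\,QIC(\Pi)+o(n)$ qubits. On inputs of joint type $t$ it sends, with high
probability, at most $n\,QIC(\Pi,t)+o(n)$ qubits. If any fixed positive excess
rate is allowed, the error can be made exponentially small in $n$.
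\end{informal}

The whole proof consists of Sections~\ref{sec:red}, \ref{sec:filters}
and~\ref{sec:sim}. It shows that the worst-case amortized communication cost
satisfies $AQCC(\Pi)\le QIC(\Pi)$.

Ref.~\cite{DDPT} states this conclusion as an equality. The argument there
computes the rate of the constructed simulation, which gives the inequality just
stated. The reverse inequality is false under the definition of $AQCC$ used
there, which constrains only the final state: Section~\ref{sec:opt} gives a
protocol with $QIC=1$ and $AQCC=0$. We prove the equality in the following
corrected form.

\begin{informal}[Informal version of Theorem~\ref{thm:opt}]
For $\Pi$ as above, consider simulations that reproduce the state after every
round while each party's remaining registers hold $o(n)$ bits of information
about the input. Their optimal worst-case rate is exactly $QIC(\Pi)$.
\end{informal}

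\section{Preliminaries}
Hilbert spaces are finite-dimensional and logarithms are in base $2$. We write
$\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_1$ for the trace
and $\ell_1$ norms. Identity factors are omitted. Constants in $O(\cdot)$ and
$\Omega(\cdot)$ depend only on the protocol $\Pi$ being simulated.

\subsection{Quantum Information Theory}
We use standard properties of the entropy $H$, including strong
subadditivity~\cite{Wilde}. Unit vectors satisfy
$\|\proj{u}-\proj{v}\|_1\le2\|u-v\|$. By the Fannes--Audenaert
inequality~\cite{Aud}, states in dimension $D$ with
$\frac12\|\rho-\sigma\|_1\le\theta\le\frac12$ satisfy
\begin{equation}\label{eq:fannes}
|H(\rho)-H(\sigma)|\le\theta\log D+h_2(\theta),
\end{equation}
where $h_2$ is the binary entropy.

For $k$-qubit registers $K,K',K''$, let
$\Phi_{KK'}=2^{-k/2}\sum_j\ket{j}\ket{j}$. Let $P$ range over the $4^k$ Pauli
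strings $\{I,\mathsf X,\mathsf Y,\mathsf Z\}^{\otimes k}$. The vectors
$(P^{T}\otimes I)\Phi$ form the orthonormal Bell basis. For any vector $\varphi$
and operator $N$ on $K$ together with further systems,
\begin{align}
2^k\proj{\Phi}_{KK'}\,(\varphi\otimes\Phi_{K'K''})
   &=\SWAP_{KK''}(\varphi\otimes\Phi_{K'K''}),\label{eq:tele}\\
4^k\proj{\Phi}_{KK'}&=\sum_PP_K\otimes P^T_{K'},\label{eq:bell}\\
\sum_PP_KNP_K&=2^k\,I_K\otimes\Tr_KN.\label{eq:twirl}
\end{align}
Each identity is checked directly for one qubit and extends by tensor products.
The first one is post-selected teleportation.

The Clifford group is generated by the Hadamard, phase and CNOT gates, and is
finite modulo phases. It permutes the non-identity Pauli strings up to sign. This
action is transitive, since one-qubit gates turn every non-identity factor into
$\mathsf Z$, and CNOTs then leave a single $\mathsf Z$ on the first qubit. Hence,
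for $P\ne I$ and a uniformly random Clifford unitary $U$, the operator
$U^\dagger PU$ is, up to sign, a uniformly random non-identity Pauli string.

\subsection{Types and Concentration}
Let $\cZ=\mathbb X\times\mathbb Y$ be the finite set of input pairs. The (joint)
type of $z^n=(x^n,y^n)$ is the distribution $t(z)=|\{j:z_j=z\}|/n$. We use
Hoeffding's inequality~\cite{Hoe}: a sum of $n$ independent random variables with
values in $[0,\lambda]$ exceeds its mean by $n\theta\lambda$ or more with
probability at most $e^{-2n\theta^2}$, and likewise for the lower tail. The
variables need not be identically distributed.

\subsection{Interactive Protocols}
In an $r$-round protocol $\Pi$, Alice and Bob start with $\ket x$, $\ket y$ and a
fixed shared pure state. Beginning with Alice, they take turns applying a local
isometry and sending a register, and they may finish with local operations. While
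the $i$th message $C_i$ is in transit, Alice holds $A_i$ and Bob holds $B_i$. The
state on input $z=(x,y)$ is then a unit vector $\psi_{i,z}$ on $A_iC_iB_i$. By
enlarging $C_i$, we may assume that it consists of one or more qubits.

For a distribution $\mu$ on $\cZ$, let
$\rho_{i,\mu}=\sum_z\mu(z)\proj{\psi_{i,z}}$. If $R$ purifies the input, the state
of $RA_iC_iB_i$ is pure, so $H(C_i|B_iR)=-H(C_i|A_i)$, and symmetrically.
Therefore
\begin{equation}\label{eq:q}
q_i(\mu):=\tfrac12I(C_i;R|B_i)=\tfrac12I(C_i;R|A_i)
=\tfrac12\big[H(C_i|A_i)+H(C_i|B_i)\big]_{\rho_{i,\mu}}\ \ge0 .
\end{equation}
The information costs are $QIC(\Pi,\mu)=\sum_{i=1}^rq_i(\mu)$ and
$QIC(\Pi)=\max_\mu QIC(\Pi,\mu)$. The last expression in \eqref{eq:q} is symmetric
in the two parties and does not involve $R$.

On input $z^n$, the state of $\Pi^{\otimes n}$ in round $i$ is
$\psi_{i,z^n}=\bigotimes_j\psi_{i,z_j}$. A protocol $\hat\Pi$ simulates
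$\Pi^{\otimes n}$ with error $\varepsilon$ if the output states satisfy
$\|\hat\Pi(z^n)-\Pi^{\otimes n}(z^n)\|_1\le\varepsilon$ for every $z^n$. As in
Ref.~\cite{DDPT}, simulations may use shared entanglement, and hence shared
randomness. They may also have variable length, meaning that message lengths may
depend on a classical record that both parties keep. Let $QCC(\hat\Pi)$ be the
largest number of qubits sent in any run, and set
\begin{equation}\label{eq:aqcc}
AQCC(\Pi)=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\
\min_{\hat\Pi}\frac{QCC(\hat\Pi)}n,
\end{equation}
where $\hat\Pi$ ranges over simulations of $\Pi^{\otimes n}$ with error
$\varepsilon$.

\section{State Redistribution from Post-Selected Teleportation}
\label{sec:red}
In this section $C$ consists of $c\ge1$ qubits, $U$ is a uniformly random Clifford
unitary on $C$ known to both parties, and $\eta>0$.

\begin{definition}
For $a\in\mathbb R$, an operator $S$ on $AC$ is an \emph{$a$-filter} if
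$\|S\|\le1$ and $\Tr_CSS^\dagger\le2^aI_A$. A unit vector $\psi$ on $AC$ and any
further systems is \emph{$\eta$-fixed} by $S$ if $\|S\psi-\psi\|\le\eta$ and
$\|S^\dagger\psi-\psi\|\le\eta$. Filters on $CB$ are defined in the same way, with
$B$ in place of $A$.
\end{definition}

\begin{proposition}\label{prop:red}
Let $S$ be an $a$-filter on $AC$ and $T$ a $b$-filter on $CB$. There is a protocol
using shared EPR pairs, local isometries depending on $U$, and one message from
Alice to Bob of at most
\[
\max\Big\{0,\ \frac{a+b}2+2\log\frac1\eta+2\Big\}
\]
qubits, with the following property. Let $\psi$ be any unit vector on $ACB$ that
is $\eta$-fixed by $S$ and $T$, with Alice holding $AC$ and Bob holding $B$. Then
the final vector is at expected distance at most $8\eta$ from $\psi\otimes g$,
where Bob now holds $C$ and $g$ is a fixed product of EPR pairs.
\end{proposition}

The encoder and the decoder both come from the next lemma. It lets the holder of
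$AC$ move a part $K$ of $U\psi$ into a remote register $K''$ without sending
anything.

\begin{lemma}[Teleportation without a message]\label{lem:tele}
Let $S$ be an $a$-filter on $AC$. Let $K$ consist of $k$ of the qubits of $C$,
where $k=0$ or $k\le\frac{c-a}2-\log\frac1\eta$. There are unitaries $V_U$ on
$ACK'$ such that, for every $\psi$ that is $\eta$-fixed by $S$,
\[
\E_U\big\|V_U(\psi\otimes\Phi_{K'K''})
-\SWAP_{KK''}(U\psi\otimes\Phi_{K'K''})\big\|\le4\eta .
\]
\end{lemma}

\begin{proof}
Define an operator on $ACK'$ by
\[
F=2^k\proj{\Phi}_{KK'}\,US,
\]
and let $F=V_U|F|$ be a polar decomposition with $V_U$ unitary. Put
$v=\psi\otimes\Phi_{K'K''}$. By \eqref{eq:tele},
$Fv=\SWAP_{KK''}(US\psi\otimes\Phi_{K'K''})$, which is within $\eta$ of the target
vector. Since $|1-s|\le|1-s^2|$ for $s\ge0$,
\[
\|V_Uv-Fv\|=\|(I-|F|)v\|\le\|(I-F^\dagger F)v\| .
\]
It remains to show that the right-hand side has expectation at most $3\eta$.

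By \eqref{eq:bell}, $F^\dagger F=\sum_PS^\dagger U^\dagger PUS\otimes P^T_{K'}$,
where $P$ ranges over the Pauli strings on $K$. The Bell basis of $K'K''$ is
orthonormal, so
\begin{equation}\label{eq:second}
\|(I-F^\dagger F)v\|^2=\|(I-S^\dagger S)\psi\|^2
+\sum_{P\ne I}\|S^\dagger U^\dagger PUS\psi\|^2 .
\end{equation}
The first term is at most
$(\|\psi-S^\dagger\psi\|+\|S^\dagger(\psi-S\psi)\|)^2\le4\eta^2$. The sum is empty
if $k=0$. Otherwise, each $U^\dagger PU$ is, up to sign, a uniformly random Pauli
string $Q\ne I$ on $C$. By \eqref{eq:twirl} applied to $C$, the sum has
expectation
\[
\frac{4^k-1}{4^c-1}\sum_{Q\ne I}\langle S\psi|\,QSS^\dagger Q\,|S\psi\rangle
\ \le\ 4^{k-c}\,2^c\,\|\Tr_CSS^\dagger\|\ \le\ 2^{2k-c+a}\ \le\ \eta^2 .
\]
Hence $\E_U\|(I-F^\dagger F)v\|\le\sqrt5\,\eta\le3\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
Let $k$ be the largest integer in $[0,c]$ that Lemma~\ref{lem:tele} allows for
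$S$. Let $\ell$ be the largest integer in $[0,c-k]$ that it allows for $T$. Split
$C=KML$, with $k$ qubits in $K$ and $\ell$ qubits in $L$. If $M$ is not empty,
maximality gives $k>\frac{c-a}2-\log\frac1\eta-1$ and
$\ell>\frac{c-b}2-\log\frac1\eta-1$. So $M$ has at most the stated number of
qubits.

Call \emph{the midpoint} the vector $U\psi$, with Alice holding its parts $AL$ and
Bob holding its parts $KMB$. It can be reached from both ends.
\begin{enumerate}
\item Start from $\psi$ with Alice holding $C$, and $k$ shared EPR pairs. Alice
applies the unitary $V_U$ given by the lemma for $(S,K)$, and sends $M$. Up to
expected error $4\eta$, the result is the midpoint together with $k$ EPR pairs
held entirely by Alice.
\item Start from $\psi$ with Bob holding $C$, and $\ell$ shared EPR pairs. Bob
applies the unitary $W_U$ given by the lemma for $(T,L)$. Up to expected error
$4\eta$, the result is the midpoint together with $\ell$ EPR pairs held entirely
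by Bob.
\end{enumerate}
The protocol performs the first process and then reverses the second. That is,
after receiving $M$, Bob prepares $\ell$ EPR pairs locally and applies
$W_U^\dagger$. Isometries preserve distances, so for each $U$ the final error is
at most the sum of the two errors above. Its expectation is at most $8\eta$.
\end{proof}

\section{Filters for Inputs of Approximately Known Type}
\label{sec:filters}
We fix a round of $\Pi$ and drop its index. Each filter is a product of two
typical projectors, a device familiar from channel coding~\cite{Wilde}.
Regularized typical projectors have also been used by Datta for almost i.i.d.\
sources; see the account in Ref.~\cite[Section~1.1]{BL}.

\begin{lemma}\label{lem:filters}
For every distribution $\mu$ on $\cZ$, $n\ge1$ and $\delta\in(0,\frac12]$, there
are an $a$-filter $S$ on $A^nC^n$ and a $b$-filter $T$ on $C^nB^n$ with
\[
\frac{a+b}2\le n\,q(\mu)+O\Big(n\delta\log\frac1\delta\Big),
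\]
such that $\psi_{z^n}$ is $3e^{-n\delta^2}$-fixed by both whenever the type $t$ of
$z^n$ satisfies $\|t-\mu\|_1\le\delta$.
\end{lemma}

\begin{proof}
Let $D=\dim(ACB)$, and set
\[
\sigma=(1-\delta)\rho_\mu+\delta I/D,\qquad
\lambda=\log(D/\delta),\qquad\gamma=4\delta\lambda .
\]
For $E\in\{A,AC,B,CB\}$, the spectrum of $-\log\sigma_E$ lies in $[0,\lambda]$.
Let $\Lambda_E$ be the spectral projector of $-\log\sigma_E^{\otimes n}$ for the
eigenvalues within $n\gamma$ of $nH(\sigma_E)$. Define
\[
S=\Lambda_A\Lambda_{AC},\qquad T=\Lambda_B\Lambda_{CB}.
\]
These are contractions. Since
$\Lambda_{AC}\le2^{n(H(\sigma_{AC})+\gamma)}\sigma_{AC}^{\otimes n}$,
\[
\Tr_{C^n}SS^\dagger=\Lambda_A(\Tr_{C^n}\Lambda_{AC})\Lambda_A
\le2^{n(H(\sigma_{AC})+\gamma)}\Lambda_A\sigma_A^{\otimes n}\Lambda_A
\le2^{n(H(C|A)_\sigma+2\gamma)}I .
\]
We can thus take $a=n(H(C|A)_\sigma+2\gamma)$, and likewise
$b=n(H(C|B)_\sigma+2\gamma)$. As $\|\sigma-\rho_\mu\|_1\le2\delta$, the bound on
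$a+b$ follows from \eqref{eq:fannes} and \eqref{eq:q}.

Now let $\|t-\mu\|_1\le\delta$, so that $\|\rho_t-\sigma\|_1\le3\delta$. Measuring
$-\log\sigma_E^{\otimes n}$ on the product vector $\psi_{z^n}$ gives a sum of $n$
independent variables in $[0,\lambda]$. Its mean is $-n\Tr(\rho_t\log\sigma_E)$,
which is within $3n\delta\lambda$ of $nH(\sigma_E)$. Hoeffding's inequality gives
\[
\|(I-\Lambda_E)\psi_{z^n}\|^2\le2e^{-2n\delta^2}.
\]
A product of two of these projectors, in either order, therefore moves
$\psi_{z^n}$ by at most $2\sqrt2\,e^{-n\delta^2}\le3e^{-n\delta^2}$.
\end{proof}

\section{Prior-Free Compression of Interactive Protocols with Classical Inputs}
\subsection{The Simulation}
\label{sec:sim}
We can now prove the compression theorem of Ref.~\cite{DDPT}.\footnote{The cost
displayed in Theorem~7 of Ref.~\cite{DDPT} omits the factor $\frac12$ that appears
in the definition of $QIC$. We prove the stronger bound, which includes it.}

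\begin{theorem}\label{thm:main}
Let $\Pi$ be an $r$-round protocol with classical inputs, let $n,m\ge1$ be
integers, and let $\delta\in(0,\frac12]$. There is a variable-length,
entanglement-assisted, $(r+1)$-round protocol in which the parties compute a common
distribution $\tilde t$ from a sample of their inputs, and for which the following
holds on every input $z^n$, with $t$ denoting its type.
\begin{enumerate}
\item[(a)] The estimate is \emph{accurate}, meaning $\|\tilde t-t\|_1\le\delta$,
except with probability at most $p=2^{|\cZ|}e^{-m\delta^2/2}$.
\item[(b)] Every run sends at most
$n\,QIC(\Pi,\tilde t)+O(n\delta\log\frac1\delta+m)$ qubits. When the estimate is
accurate, the same bound holds with $t$ in place of $\tilde t$.
\item[(c)] Conditioned on any sample that gives an accurate estimate, the output
and the state after each simulated round are within $48re^{-n\delta^2}$ in trace
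norm of those of $\Pi^{\otimes n}$. Without conditioning, the error is at most
$\varepsilon_0=48re^{-n\delta^2}+2p$.
\end{enumerate}
In particular, $AQCC(\Pi)\le QIC(\Pi)$.
\end{theorem}

\begin{tcolorbox}[boxrule=0.6pt,colback=white,sharp corners]
\begin{protocol}\label{prot}
The parties share randomness, EPR pairs, and $n$ copies of the shared state of
$\Pi$.
\begin{enumerate}
\item They draw $m$ independent uniform positions in $\{1,\dots,n\}$ from the
shared randomness. Bob sends his input symbols at these positions, and Alice
replies with hers. Let $\tilde t$ be the type of the $m$ sampled pairs.
\item For $i=1,\dots,r$, the sender applies the $i$th isometry of
$\Pi^{\otimes n}$. The register $C_i^n$ is then transferred by
Proposition~\ref{prop:red}, using a fresh Clifford unitary,
$\eta=3e^{-n\delta^2}$, and the filters of Lemma~\ref{lem:filters} for
$\mu=\tilde t$.
\item They apply the final local operations of $\Pi^{\otimes n}$.
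\end{enumerate}
\end{protocol}
\end{tcolorbox}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Alice's reply in step~1 travels with her first message of step~2, so
Protocol~\ref{prot} has $r+1$ rounds.

(a) If $\|\tilde t-t\|_1>\delta$, then
$\tilde t(\mathcal S)-t(\mathcal S)>\delta/2$ for some $\mathcal S\subseteq\cZ$.
Apply Hoeffding's inequality to each of the $2^{|\cZ|}$ subsets.

(b) Step~1 costs $O(m)$ qubits. Since $q_i(\tilde t)\ge0$ and
$\log\frac1\eta\le n\delta^2\log e$, round $i$ of step~2 costs at most
$nq_i(\tilde t)+O(n\delta\log\frac1\delta+1)$ qubits. Now sum over $i$. For an
accurate estimate, \eqref{eq:fannes} gives
$|q_i(\tilde t)-q_i(t)|=O(\delta\log\frac1\delta)$.

(c) Fix a sample that gives an accurate estimate. By Lemma~\ref{lem:filters} and
Proposition~\ref{prop:red}, the $i$th transfer has expected error at most $8\eta$
when applied to the ideal vector $\psi_{i,z^n}$. For fixed Clifford unitaries, all
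operations in step~2 are isometries, so these errors add. After round $i$, the
global vector is therefore at expected distance at most $8i\eta$ from
\begin{equation}\label{eq:ideal}
\psi_{i,z^n}\otimes g_i,
\end{equation}
where $g_i$ is a product of EPR pairs determined by $\tilde t$. The trace-norm
error is at most $16r\eta=48re^{-n\delta^2}$, and neither step~3 nor discarding
registers increases it. Inaccurate estimates contribute at most $2p$.

Finally, take $\delta=n^{-1/2+\alpha}$ and $m=\lceil n^{1-\alpha}\rceil$, for any
fixed $\alpha\in(0,\frac12)$ and large $n$. Then $\varepsilon_0\to0$, and every run
sends at most $n\,QIC(\Pi)+o(n)$ qubits.
\end{proof}

If instead $\delta$ is fixed and $m=\lceil\delta n\rceil$, the excess rate is
$O(\delta\log\frac1\delta)$ and the total error is $O(e^{-n\delta^3/2})$. The case
$r=1$ gives prior-free simulation of classical-quantum channels at the
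communication rates of Ref.~\cite{DDPT}, with or without side information at the
receiver.

\subsection{Optimality of the Rate}
\label{sec:opt}
The inequality $AQCC(\Pi)\le QIC(\Pi)$ can be strict. Let Alice have a bit $x$ and
let Bob have no input. Alice sends a copy of $x$, and Bob sends that register back.
In both rounds $H(C_i|A_i)=0$ and $H(C_i|B_i)=H(\mu)$, so $QIC(\Pi)=1$. The final
state is $\ket{x}\ket{x}$ on Alice's side, which she can prepare alone. Hence
$AQCC(\Pi)=0$.

Requiring the correct state after every round is still not enough. In the same
example, Alice can send $x^n$ at rate $\frac12$ by superdense coding. For the second
round, Bob sets his copy aside and Alice makes a new one, at no cost. A lower bound
must therefore also limit what is set aside.

To express this, we write simulations in purified form. The shared state is pure,
local operations are isometries, and nothing is discarded.

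\begin{definition}
A simulation of $\Pi^{\otimes n}$ with error $\varepsilon$ is
\emph{$\varepsilon$-faithful} if it has $r$ successive checkpoints with the
following properties. At checkpoint $i$, Alice holds $\sA G_A$ and Bob holds
$\sB G_B$, where $\sA$ and $\sB$ are their registers in $\Pi^{\otimes n}$ just
after message $i$ is delivered, and
\begin{enumerate}
\item[(F1)] on every input $z^n$, the state of $\sA\sB$ is within $\varepsilon$ of
$\proj{\psi_{i,z^n}}$ in trace norm;
\item[(F2)] for every random input $Z^n$, we have $I(Z^n;G_A)\le\varepsilon n$ and
$I(Z^n;G_B)\le\varepsilon n$.
\end{enumerate}
Define $AQCC_{\mathrm f}(\Pi)$ by \eqref{eq:aqcc}, with the minimum restricted to
$\varepsilon$-faithful simulations.
\end{definition}

\begin{theorem}\label{thm:opt}
For every protocol $\Pi$ with classical inputs, $AQCC_{\mathrm f}(\Pi)=QIC(\Pi)$,
and Protocol~\ref{prot} attains this rate.
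\end{theorem}

The proof is in Appendix~\ref{app}. It tracks the difference between the two
parties' entropies, which one transmitted qubit changes by at most $2$. This
follows Lauri\`ere and Touchette's view of $QIC$ as the cost of both learning and
forgetting information~\cite{LT}.

\section{Conclusion}
A redistribution protocol built from filters works on every vector that the filters
approximately fix. For classical inputs, this reduces prior-free compression to two
applications of Hoeffding's inequality, one for the type estimate and one for the
filters. The resulting rate is optimal among faithful simulations. We have not
optimized the amount of shared entanglement or randomness. We also do not treat
quantum inputs, for which both the sampling step and the product structure used in
Lemma~\ref{lem:filters} would have to be replaced.

\appendix
\section{Proof of Theorem~\ref{thm:opt}}
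\label{app}
\paragraph{Upper bound}
Take Protocol~\ref{prot} with $\delta=n^{-1/4}$ and $m=\lceil n^{3/4}\rceil$, and
place a checkpoint after each transfer. Theorem~\ref{thm:main}(c) gives (F1) with
error $\varepsilon_0\to0$.

In purified form both parties hold the shared coins, so the coins are classical in
each party's marginal state. By \eqref{eq:ideal}, on every input the state of $G_B$
is within $\varepsilon_0$ of an ideal state consisting of the coins, the $m$
sampled pairs, and a state determined by those pairs. The coins are independent of
the input, so this ideal state has $I(Z^n;G_B)\le m\log|\cZ|$.

The Alicki--Fannes--Winter inequality~\cite{Win} implies that $H(E|G)$ differs by
at most $\varepsilon_0\log\dim E+2$ between two states that are within
$\varepsilon_0$ in trace norm. Taking $E=Z^n$, the actual state satisfies
\[
I(Z^n;G_B)\le(m+\varepsilon_0n)\log|\cZ|+2=o(n).
\]
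The same holds for $G_A$. For every $\varepsilon>0$ the protocol is thus
$\varepsilon$-faithful once $n$ is large, and $AQCC_{\mathrm f}(\Pi)\le QIC(\Pi)$.

\paragraph{Lower bound}
Let $\hat\Pi$ be $\varepsilon$-faithful with $\varepsilon\le1$. Draw $Z^n$ from
$\mu^{\otimes n}$, where $\mu$ maximizes $QIC(\Pi,\mu)$. At any time in a protocol
when no message is in transit, define
\[
\Gamma=H(\text{Bob's registers})-H(\text{Alice's registers}).
\]
Local isometries do not change $\Gamma$. Let $\Gamma_i$ be its value in
$\Pi^{\otimes n}$ after message $i$, and $\hat\Gamma_i$ its value in $\hat\Pi$ at
checkpoint $i$. The initial values $\Gamma_0$ and $\hat\Gamma_0$ agree, because a
shared pure state contributes equally to both entropies.

In $\Pi^{\otimes n}$, message $i$ takes $\Gamma$ from $n[H(B_i)-H(A_iC_i)]$ to
$n[H(C_iB_i)-H(A_i)]$, or the other way round if Bob is the sender. By
\eqref{eq:q},
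\begin{equation}\label{eq:var1}
\sum_{i=1}^r|\Gamma_i-\Gamma_{i-1}|=2n\,QIC(\Pi).
\end{equation}

Divide the communication in $\hat\Pi$ into slots. In each slot, the common record
$J$ determines whether one qubit is sent and in which direction. Idle slots let us
place the checkpoints at fixed times. Both parties hold $J$, so each party's entropy
is $H(J)$ plus the average of its entropy given $J$. Gaining or losing a qubit
changes an entropy by at most $1$. A slot therefore changes $\Gamma$ by at most
twice the probability that it is used, and
\begin{equation}\label{eq:var2}
\sum_{i=1}^r|\hat\Gamma_i-\hat\Gamma_{i-1}|\le2\,QCC(\hat\Pi).
\end{equation}

It remains to compare $\hat\Gamma_i$ with $\Gamma_i$. Given $Z^n$, the global state
is pure in both protocols, so the two parties' entropies conditioned on $Z^n$ are
equal. Hence
\[
\hat\Gamma_i=\big[I(Z^n;\sB G_B)-I(Z^n;\sA G_A)\big]_{\hat\Pi},\qquad
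\Gamma_i=\big[I(Z^n;\sB)-I(Z^n;\sA)\big]_{\Pi^{\otimes n}} .
\]
In $\hat\Pi$, the chain rule, strong subadditivity and (F2) give
\begin{align*}
0\le I(Z^n;\sB G_B)-I(Z^n;\sB)&\le I(Z^n\sA\sB;G_B)\\
&=I(Z^n;G_B)+I(\sA\sB;G_B|Z^n)\le\varepsilon n+2H(\sA\sB|Z^n).
\end{align*}
We have $\log\dim(\sA\sB)=O(n)$. So (F1) and \eqref{eq:fannes} show that
$H(\sA\sB|Z^n)=O(\varepsilon n+1)$, and that $I(Z^n;\sB)$ differs by
$O(\varepsilon n+1)$ between the two protocols. The same estimates hold for Alice.
Thus $|\hat\Gamma_i-\Gamma_i|=O(\varepsilon n+1)$, and \eqref{eq:var1} and
\eqref{eq:var2} give
\[
QCC(\hat\Pi)\ge n\,QIC(\Pi)-O(\varepsilon n+1).
\]
Divide by $n$, let $n\to\infty$, and then let $\varepsilon\to0$.\hfill$\square$

\end{document}
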